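# Sharp minimax inequalities in truncated G-convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalised convex spaces in which only simplices with at most $k$ vertices are available. Let $g(x,y)$ be upper semicontinuous in $x$ and lower semicontinuous in $y$. Suppose that on these simplices it is quasiconcave in $x$ up to an error $\varepsilon$ and quasiconvex in $y$ up to an error $\delta$. We prove that, for any $n$ points $x_i$, the number $\inf_y\max_i g(x_i,y)$ exceeds $\sup_x\inf_y g(x,y)$ by at most $\varepsilon\lceil\log_k n\rceil+\delta\lceil (n-1)/(k-1)\rceil$. For all $n,k\ge2$ and $\varepsilon,\delta\ge0$ this bound is attained on suitable noncompact spaces. We give an application to finite systems of inequalities.

## 1. Introduction and preliminaries

Sion's minimax theorem [15] was extended to two functions by Fan [5] and to three by Granas and Liu [7], and Park [14] carried Fan's inequality over to G-convex spaces. Balaj [1, Theorem 5] unified these results by means of the relative quasiconcavity of Chang and Yen [3]. We recall a special case of his theorem, writing $\langle X\rangle$ for the family of nonempty finite subsets of $X$.

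**Theorem 1.** *Let $(X;\Gamma_1)$ and $(Y;\Gamma_2)$ be compact G-convex spaces. Let $f,g,h:X\times Y\to\mathbb R$, with $f$ lower semicontinuous on $Y$ and $h$ upper semicontinuous on $X$. Suppose that*
$$g(x,y)\ge\min_{u\in J}f(u,y)\quad\text{for } J\in\langle X\rangle,\ x\in\Gamma_1(J),\ y\in Y,\tag{1}$$
$$g(x,y)\le\max_{v\in J}h(x,v)\quad\text{for } J\in\langle Y\rangle,\ y\in\Gamma_2(J),\ x\in X.\tag{2}$$
*Then $\inf_y\sup_x f(x,y)\le\sup_x\inf_y h(x,y)$.*

The choice $f=g-\varepsilon$, $h=g+\delta$ turns this into a stability theorem: errors $\varepsilon$ and $\delta$ in the convexity assumptions produce a minimax gap of at most $\varepsilon+\delta$. Its hypotheses involve all finite sets $J$, and its proof uses simplices of every dimension.

When $f=g=h$, pairs of points and connected intervals are enough. This is the content of the topological minimax theorems of Wu [18], Stachó [16], Komornik [13] and Kindler and Trost [10]. See also Greco and Horvath [8] and, for two functions, Kindler [9]. It is therefore natural to ask how large the gap can be if the errors are present but only sets of at most $k$ points may be used.

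For convex subsets of vector spaces the answer is logarithmic in the number of points involved (Remark 2). The reason is the same as in the Hyers–Ulam theorem on approximately convex functions, whose best constants for $k$-point hypotheses were found by Dilworth, Howard and Roberts [4]. We know of no estimate for the spaces of topological minimax theory.

In this paper we determine the worst case exactly. Against $n$ given points of $X$, and under the semicontinuity assumptions of Sion's theorem, it is
$$\varepsilon\,\lceil\log_k n\rceil+\delta\left\lceil\frac{n-1}{k-1}\right\rceil$$
(Theorems 5 and 7). Thus the two errors behave differently: one accumulates logarithmically and the other linearly. Most of the work lies in showing that the linear term cannot be reduced. The spaces constructed for this purpose are not compact. For $\delta=0$, compact polyhedra and continuous functions already attain the bound (Theorem 8).

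We now fix the terminology. Throughout, $k\ge2$ is an integer and $\langle X\rangle_k=\{J\in\langle X\rangle:|J|\le k\}$. For a nonempty finite set $A$, let $\Delta_A$ be the simplex with vertex set $A$, and let $\Delta_A^k$ be the union of its faces $\Delta_J$ with $J\in\langle A\rangle_k$.

A *$G_k$-convex space* $(X;\Gamma)$ is a nonempty topological space $X$ together with sets $\Gamma(J)\subset X$, $J\in\langle X\rangle_k$, satisfying the following condition. For every $A\in\langle X\rangle$ there is a continuous map $\Phi_A:\Delta^k_A\to X$ such that $\Phi_A(\Delta_J)\subset\Gamma(J)$ for all $J\in\langle A\rangle_k$.

Without the restriction on $|J|$ this is the definition of a G-convex space $(X,D;\Gamma)$ with $D=X$, the only case considered here. Any space in which a path has been chosen between every two points is $G_2$-convex.

Let $(X;\Gamma_1)$ and $(Y;\Gamma_2)$ be $G_k$-convex. We call $g:X\times Y\to\mathbb R$ *$\varepsilon$-quasiconcave on $X$* if (1) holds with $f=g-\varepsilon$ whenever $|J|\le k$. We call it *$\delta$-quasiconvex on $Y$* if (2) holds with $h=g+\delta$ whenever $|J|\le k$. The same terms are used for functions of one variable.

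A finite partially ordered set is regarded as a space through the simplicial complex of its chains. A space is *$m$-connected* if it is nonempty and every map into it from a sphere of dimension at most $m$ extends over the ball.

## 2. Main results

We shall need two classical facts: the theorem of Knaster, Kuratowski and Mazurkiewicz [11], and a homotopy property of ordered sets [2, Section 10].

**Lemma 2.** *Let $F_u$, $u\in A$, be closed subsets of $\Delta_A$ such that $\Delta_J\subset\bigcup_{u\in J}F_u$ for every $J\in\langle A\rangle$. Then $\bigcap_{u\in A}F_u\neq\emptyset$.*

**Lemma 3.** *Let $Q$ be a finite partially ordered set and $\rho:Q\to Q$ an order-preserving map with $\rho(\rho(q))=\rho(q)\ge q$ for all $q$. Then $Q$ and $\rho(Q)$ are homotopy equivalent.*

The next lemma is what the selection and KKM argument of [1] yields in a $G_k$-convex space.

**Lemma 4.** *Let $X,Y$ be $G_k$-convex spaces and let $f,g,h:X\times Y\to\mathbb R$ satisfy (1) and (2) for $|J|\le k$. Suppose that $f$ is lower semicontinuous on $Y$ and $h$ is upper semicontinuous on $X$. Let $Z\subset Y$ and $\lambda\in\mathbb R$ be such that for every $x\in X$ some $y\in Z$ has $h(x,y)<\lambda$.*

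*Then for every $A\in\langle X\rangle_k$ there are $B\in\langle Z\rangle_k$ and $y\in\Gamma_2(B)$ with $f(u,y)\le\lambda$ for all $u\in A$.*

**Proof:** The open sets $U_y=\{z\in\Delta_A:h(\Phi_A(z),y)<\lambda\}$, $y\in Z$, cover $\Delta_A$. Triangulate $\Delta_A$ so finely that the closed star of each vertex $a$ lies in some $U_{y_a}$, and let $C$ be the set of the points $y_a$.

Every simplex of the triangulation has at most $k$ vertices, so $a\mapsto y_a$ extends to a simplicial map into $\Delta_C^k$. Compose it with the map $\Delta^k_C\to Y$ provided by the definition, and call the result $q$.

If $z$ lies in a simplex $\tau$ and $B=\{y_a:a\text{ a vertex of }\tau\}$, then $q(z)\in\Gamma_2(B)$. Hence $g(\Phi_A(z),q(z))<\lambda$ by (2). By (1), the closed sets $F_u=\{z:f(u,q(z))\le\lambda\}$ satisfy the hypothesis of Lemma 2. Take $y=q(z)$ for a point $z$ common to all of them. ∎

Our first main result is the following estimate.

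**Theorem 5.** *Let $(X;\Gamma_1)$ and $(Y;\Gamma_2)$ be $G_k$-convex spaces, let $\varepsilon,\delta\ge0$, and let $g:X\times Y\to\mathbb R$ be such that:*

(i) *$g$ is $\varepsilon$-quasiconcave on $X$;*

(ii) *$g$ is $\delta$-quasiconvex on $Y$;*

(iii) *$g$ is lower semicontinuous on $Y$;*

(iv) *$g$ is upper semicontinuous on $X$.*

*Then for all $x_1,\dots,x_n\in X$,*
$$\inf_{y\in Y}\max_{1\le i\le n}g(x_i,y)\le\sup_{x\in X}\inf_{y\in Y}g(x,y)+\varepsilon\lceil\log_kn\rceil+\delta\left\lceil\frac{n-1}{k-1}\right\rceil.\tag{3}$$

**Proof:** Put $\alpha=\sup_x\inf_yg(x,y)$; we may assume $\alpha<+\infty$. Consider a finite rooted tree with $s$ internal vertices, each having $k$ children, and with leaves $1,\dots,m$ at depths $d_1,\dots,d_m$. We claim that for all $x_1,\dots,x_m\in X$,
$$\inf_{y}\max_{i}\big(g(x_i,y)-\varepsilon d_i\big)\le\alpha+\delta s.\tag{4}$$
This is clear for $s=0$. As in the usual connectedness proofs (see, for instance, [12]), we proceed by induction, restricting $y$ to an intersection of level sets.

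Let $s\ge1$. Choose an internal vertex, of depth $d$ say, all of whose children are leaves, and number these leaves $1,\dots,k$. Fix a real $\mu>\alpha+\delta(s-1)$ and put
$$Z=\{y\in Y:g(x_i,y)<\mu+\varepsilon d_i\text{ for all }i>k\}.$$
Delete the leaves $1,\dots,k$ and place an arbitrary $x\in X$ at their parent. The induction hypothesis gives $y\in Z$ with $g(x,y)<\mu+\varepsilon d$.

Lemma 4 therefore applies with $f=g-\varepsilon$, $h=g+\delta$ and $\lambda=\mu+\varepsilon d+\delta$. It provides $B\in\langle Z\rangle_k$ and $y\in\Gamma_2(B)$ such that $g(x_i,y)\le\mu+\varepsilon(d+1)+\delta$ for $i\le k$. For $i>k$, condition (ii) gives $g(x_i,y)<\mu+\varepsilon d_i+\delta$. This proves (4).

Now put $L=\lceil\log_kn\rceil$ and $N=\lceil(n-1)/(k-1)\rceil$. Starting from a single vertex, perform $N$ times the operation of giving $k$ children to a leaf of least depth. The resulting tree has $1+N(k-1)\ge n$ leaves. Their depths are at most $L$, because $N\le(k^L-1)/(k-1)$. Apply (4), repeating some of the $x_i$ if necessary. ∎

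For $2\le n\le k$ the error in (3) is $\varepsilon+\delta$, as in Theorem 1. If $\varepsilon=\delta=0$ and $Y$ is compact, (3) and the finite intersection property give the minimax equality.

**Remark 1.** For $k=2$, Theorem 5 also holds in the interval spaces of [16], where each $\Gamma(J)$ is merely a connected set containing $J$. Only Lemma 4 needs another proof, and the classical argument supplies it.

Let $A=\{u,u'\}$ and suppose that the conclusion fails. Put $C_u=\{y:f(u,y)\le\lambda\}$, define $C_{u'}$ likewise, and put $Z_x=\{y\in Z:h(x,y)<\lambda\}$. If $x\in\Gamma_1(A)$ and $y,y'\in Z_x$, then the connected set $\Gamma_2(\{y,y'\})$ lies in $C_u\cup C_{u'}$ and misses $C_u\cap C_{u'}$. So $Z_x$ meets exactly one of these two closed sets. This divides $\Gamma_1(A)$ into two disjoint relatively open parts, containing $u$ and $u'$ respectively, which is impossible.

**Remark 2.** Suppose that $X,Y$ are convex subsets of topological vector spaces and $\Gamma_1,\Gamma_2$ are the convex hull. A convex combination of at most $n$ points can be formed in $L=\lceil\log_kn\rceil$ rounds of $k$-point combinations. Hence (i) and (ii) hold for $n$-point sets with errors $\varepsilon L$ and $\delta L$. For $n\ge2$, Theorem 5 with $n$ in place of $k$ then bounds the error by $(\varepsilon+\delta)L$.

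We shall see that no such improvement is possible in general. The combinatorial ingredient is the next lemma. It is related to Wdowinski's theorem on the homology of complexes of colourful simplices [17, Theorem 2.3]. We need a statement about homotopy, and prove it by a matching argument in the manner of Forman [6].

Let $W$ be a finite set and $E$ a finite set of *edges*, each having a *tail* in $W$ and a *head* in $W\cup\{\infty\}$. Loops and parallel edges are allowed. Call $\sigma\subset E$ *full* if every $w\in W$ is the tail of an edge of $\sigma$, and put
$$\nu(\sigma)=|\sigma|-|\{w\in W:w\text{ is the head of an edge of }\sigma\}|.$$

**Lemma 6.** *Let $r\ge0$ and $c\ge1$ be integers. Suppose that $E$ is full and contains a set $M$ of at least $|W|-r$ edges whose tails are distinct and whose heads are distinct points of $W$. Then*
$$K=\{\sigma\subset E:\sigma\text{ is full and }\nu(\sigma)\le r+c\},$$
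*ordered by inclusion, is $(c-1)$-connected.*

**Proof:** For each $w\in W$ take the simplex whose vertices are the edges with tail $w$, and let $\Pi$ be the product of these simplices. The nonempty faces of $\Pi$ correspond to the full sets $\sigma$, with $\dim\sigma=|\sigma|-|W|$. Since $\nu$ is nondecreasing, $K$ is a subcomplex of $\Pi$. It is nonempty: adding to $M$ one edge for each missing tail gives a full set with $\nu\le r$.

Divide the faces outside $K$ into classes according to $\tau=\sigma\setminus M$. Call $e\in M$ *neutral* for $\tau$ if its tail is the tail of an edge of $\tau$ and its head is not the head of any edge of $\tau$.

If $\tau$ has a neutral edge, fix one, $e$. Adding or removing $e$ changes neither fullness nor $\nu$. So the class of $\tau$ splits into pairs $\sigma,\ \sigma\cup\{e\}$.

If $\tau$ has no neutral edge, let $\sigma$ be in its class. Each edge of $M$ either belongs to $\sigma$, by fullness, or shares its head with an edge of $\tau$. Thus $\sigma$ has at least $|W|-r$ heads in $W$, and
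$$\dim\sigma\ge\nu(\sigma)-r\ge c+1.$$

Add the classes to $K$ in order of increasing $|\tau|$. Within a class, add the pairs, or the unpaired faces, in order of increasing dimension. Adding a pair is an elementary expansion, and adding an unpaired face attaches a cell of dimension at least $c+1$. Hence $(\Pi,K)$ is $c$-connected. As $\Pi$ is contractible, $K$ is $(c-1)$-connected. ∎

Our second main result shows that (3) is exact for all values of the parameters.

**Theorem 7.** *Let $n,k\ge2$ and $\varepsilon,\delta\ge0$, and put*
$$L=\lceil\log_kn\rceil,\qquad N=\left\lceil\frac{n-1}{k-1}\right\rceil,\qquad T=\varepsilon L+\delta N.$$
*There are Hausdorff $G_k$-convex spaces $X,Y$, points $b_1,\dots,b_n\in X$, and a function $g:X\times Y\to[0,T]$ satisfying* (i)–(iv) *of Theorem 5, such that*
$$\min_{y\in Y}g(x,y)=0\quad\text{for all }x\in X,\qquad\max_{1\le i\le n}g(b_i,y)=T\quad\text{for all }y\in Y.$$

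**Proof:** The space $X$ will be generated freely by the points $b_i$. The function $g(\cdot,y)$ will equal $T$ outside a thin set made of "branches", each leading to one of the $b_i$. The main point is that a simplex in $Y$ can be filled in with only $k-1$ additional branches.

*Step 1. The space $X$.* For a nonempty finite set $A$ let
$$S_A=\{z\in[0,1]^A:\max_uz_u=1,\ |\operatorname{supp}z|\le k\},$$
with the maximum metric. Normalising the sum of the coordinates gives a homeomorphism of $S_A$ onto $\Delta^k_A$ which preserves supports.

Put $X_{-1}=\emptyset$ and $X_0=\{b_1,\dots,b_n\}$. Obtain $X_{m+1}$ from $X_m$ by adding a disjoint copy of $S_A$ for every $A\in\langle X_m\rangle$ not contained in $X_{m-1}$. We call these copies the *cells of generation $m+1$*; the singletons $\{b_i\}$ are the cells of generation $0$.

Let $X$ be the topological sum of all the cells. For $z\in S_A$ and $u\notin A$ we put $z_u=0$. The points of $\operatorname{supp}z$ have smaller generation than $z$. Every $A\in\langle X\rangle$ has its cell $S_A$, so $X$ is $G_k$-convex with
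$$\Gamma_1(J)=\{z\in X\setminus X_0:\operatorname{supp}z\subset J\}.$$

*Step 2. Families of sets and of functions.* For $0\le t<N$ put
$$r_t=1+t(k-1),\qquad\ell_t=\tfrac13(kn)^{t-N}.$$
Note that $r_t\le n-1$.

A *$t$-branch* is a finite sequence $P_0,\dots,P_m$ of nonempty open sets, called its *patches*, such that:

- each patch lies in one cell and has diameter at most $\ell_t$;
- for each $j<m$ there are $z\in P_j$ and $u\in P_{j+1}$ with $z_u=1$;
- $P_m=\{b_i\}$ for some $i$.

Generations decrease strictly along a branch. We say that a branch *contains* the points of its patches. Every point of $X$ is contained in a $0$-branch: pass repeatedly from a point $z$ to a point $u$ with $z_u=1$, and take small balls about the points obtained.

Let $\mathcal H_t$ consist of the unions of at most $r_t$ $t$-branches, including the empty set, and put $\mathcal H_N=\{X\}$. Every $H\in\mathcal H_t$ is open. If $t<N$, it omits some $b_i$. Since patches have diameter less than $\frac12$, for every $t\le N$ and $H\in\mathcal H_t$ we have:
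$$\text{for each }z\in H\setminus X_0\text{ there is }u\in H\text{ with }z_u>\tfrac12.\tag{5}$$

For $t\ge0$ let $\mathcal F_t$ consist of the upper semicontinuous functions $\kappa:X\to[0,\infty)$ such that $\max_i\kappa(b_i)\ge\varepsilon L+\delta t$ and
$$\kappa(u)\le\kappa(z)+\varepsilon\quad\text{whenever }z_u>\tfrac12.\tag{6}$$
If $\kappa\in\mathcal F_t$ and $\kappa'\in\mathcal F_{t'}$, then $\max(\kappa,\kappa')\in\mathcal F_t\cap\mathcal F_{t'}$ and $\kappa+\delta\in\mathcal F_{t+1}$.

For every $x\in X$ there is $\kappa\in\mathcal F_0$ with $\kappa(x)=0$. To see this, put $A_0=\{x\}$, and obtain $A_{d+1}$ from $A_d$ by replacing each point outside $X_0$ by its support. Then $|A_d|\le k^d$. Let $U_d$ be the union of the open balls of radius $\frac12$ about the points of $A_0\cup\dots\cup A_d$, each ball being taken in its own cell. Define
$$\kappa(z)=\varepsilon\min\big(\{d:z\in U_d\}\cup\{L\}\big).$$
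This function is upper semicontinuous and vanishes at $x$. If $z$ is within $\frac12$ of $a$ and $z_u>\frac12$, then $u\in\operatorname{supp}a$; this gives (6). Finally, $U_{L-1}\cap X_0\subset A_{L-1}$ has at most $k^{L-1}<n$ points, so $\kappa(b_i)=\varepsilon L$ for some $i$.

*Step 3. The space $Y$ and the function $g$.* Let $Y$ be the following simplicial complex, with the weak topology. Its vertices are the pairs $(H,\kappa)$ that belong to $\mathcal H_t\times\mathcal F_t$ for some $t\in\{0,\dots,N\}$. Its simplices are the finite sets of vertices whose first components are totally ordered by inclusion.

To a vertex associate the function
$$\gamma_{H,\kappa}(x)=\begin{cases}\min(\kappa(x),T),&x\in H,\\ T,&x\notin H.\end{cases}$$
Define $g(\cdot,y)$ to be the maximum of these functions over the vertices of the smallest simplex containing $y$.

The sets $\{y:g(x,y)\le\lambda\}$ are subcomplexes, so (iii) holds. Moreover, $g(\cdot,y)$ is itself the function of a vertex: take the smallest of the first components and the maximum of the second components.

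Each $\gamma=\gamma_{H,\kappa}$ is upper semicontinuous, which gives (iv). Suppose $z\in\Gamma_1(J)$ and $\gamma(z)<T$. Then $z\in H$, and (5) and (6) give $u\in J\cap H$ with $\gamma(u)\le\gamma(z)+\varepsilon$. This proves (i).

By Step 2, for every $x$ there is a pair in $\mathcal H_0\times\mathcal F_0$ whose function vanishes at $x$. On the other hand, the function of every vertex takes the value $T$ at some $b_i$. For $t<N$ this is because $H$ omits some $b_i$, and for $t=N$ it follows from the definition of $\mathcal F_N$. The two equalities of the theorem follow.

For $J\in\langle Y\rangle_k$ define
$$\Gamma_2(J)=\Big\{y\in Y:g(\cdot,y)\le\max_{v\in J}g(\cdot,v)+\delta\text{ on }X\Big\}.$$
Then (ii) holds. The set $\Gamma_2(J)$ increases with $J$, and it is the subcomplex spanned by all the vertices that it contains. It remains to prove that $(Y;\Gamma_2)$ is $G_k$-convex.

*Step 4. A reduction.* Let $A\in\langle Y\rangle$. For each $v\in A$ write $g(\cdot,v)=\gamma_{H_v,\kappa_v}$ as in Step 3, with $(H_v,\kappa_v)\in\mathcal H_{t_v}\times\mathcal F_{t_v}$. For $J\in\langle A\rangle_k$ put
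$$t_J=\max_{v\in J}t_v,\qquad H_J=\bigcap_{v\in J}H_v,\qquad\kappa_J=\delta+\max_{v\in J}\kappa_v\in\mathcal F_{t_J+1}.$$
Comparing values on $H_J$ and outside $H_J$, we see that
$$\text{every vertex }(H,\kappa_J)\text{ with }H\supset H_J\text{ belongs to }\Gamma_2(J).\tag{7}$$

If $t_J\ge N-1$, then $(X,\kappa_J)$ is such a vertex, and $\Gamma_2(J)$ is a cone with this apex. A map into $\Gamma_2(J)$ then always extends from the boundary of $\Delta_J$ to $\Delta_J$. It therefore suffices to construct the required map on the faces with $t_J\le N-2$. We may thus assume that $t_v\le N-2$ for all $v\in A$.

*Step 5. Recombining branches.* For each $v\in A$ fix a family $\mathcal B_v$ of at most $r_{t_v}$ $t_v$-branches with union $H_v$. Only finitely many patches occur in these families. Hence there is a finite set $W\subset\bigcup_vH_v$ such that every point of $\bigcup_vH_v$ lies in exactly the same patches as some point of $W$. Choose a linear order $\prec$ on $W$ along which the generation does not increase.

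We introduce three kinds of edges, where $\beta$ ranges over $\bigcup_v\mathcal B_v$.

- If $w\prec w'$ are both contained in $\beta$, there is an edge $(w,w',\beta)$. It *carries* the patches of $\beta$ from the one containing $w$ to the one containing $w'$, inclusive.
- If $w$ is contained in $\beta$, there is an edge $(w,\infty,\beta)$. It carries the patches of $\beta$ from the one containing $w$ to the last.
- At every $w\in W$ there is a loop, which carries nothing.

For $J\in\langle A\rangle_k$ let $E_J$ consist of the edges of the first two kinds with $\beta\in\bigcup_{v\in J}\mathcal B_v$, together with the loops at the points of $W\setminus H_J$. The set $E_J$ is full and increases with $J$. Put
$$K_J=\{\sigma\subset E_J:\sigma\text{ is full and }\nu(\sigma)\le r_{t_J+1}\}.$$
These sets also increase with $J$.

Fix $v\in J$ and assign each point of $W\cap H_J$ to a branch of $\mathcal B_v$ containing it. Join consecutive points assigned to the same branch by the corresponding edge, and add the loops at $W\setminus H_J$. This gives at least $|W|-r_{t_J}$ edges of $E_J$ with distinct tails and with distinct heads in $W$. Since $r_{t_J+1}=r_{t_J}+k-1$, Lemma 6 shows that
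$$K_J\text{ is }(k-2)\text{-connected.}\tag{8}$$

For each $w\in W$ choose $v\in A$ with $w\in H_v$ and $t_v$ as small as possible. Choose a branch $\beta_w\in\mathcal B_v$ containing $w$, and put $e_w=(w,\infty,\beta_w)$.

Given a set of edges $\sigma$, let $\sigma'$ be the set of its edges other than loops. Let $\sigma^*$ consist of $\sigma'$ and of the edges $e_w$ for which $\sigma$ contains the loop at $w$ and $\sigma'$ contains an edge with head $w$. Let $H(\sigma)$ be the union of the patches carried by the edges of $\sigma^*$. This set increases with $\sigma$ and does not depend on $J$. We claim that
$$H_J\subset H(\sigma)\in\mathcal H_{t_J+1}\qquad\text{for }\sigma\in K_J.\tag{9}$$

For the inclusion, let $x\in H_J$, and let $w\in W$ lie in the same patches as $x$. Then $w\in H_J$, so $E_J$ has no loop at $w$. By fullness, $\sigma'$ has an edge with tail $w$. The first patch carried by that edge contains $w$, and hence $x$.

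For the second assertion, let $W'$ be the set of points of $W$ that are heads of edges of $\sigma'$ and have no loop in $\sigma$. Then $\nu(\sigma)=|\sigma'|-|W'|$. At each $w\in W'$ link one incoming edge of $\sigma'$ to one outgoing edge of $\sigma'$; the latter exists by fullness. Edges of $\sigma'$ move forward in the order $\prec$, so no cycle arises. Thus $\sigma'$ is partitioned into $\nu(\sigma)$ directed paths.

Prolong each path until it reaches $\infty$, as follows. At an endpoint $w$, use $e_w$ if $\sigma$ contains the loop at $w$, and otherwise use any edge of $\sigma'$ with tail $w$. The prolonged paths use only edges of $\sigma^*$. They also use all of them: if $e_w\in\sigma^*\setminus\sigma'$, then no link was made at $w$, so one of the original paths ends at $w$.

Each prolonged path contains at most one edge $e_w$ outside $\sigma'$. For such an edge, $w$ is the head of an edge of $\sigma'$, so $w\in H_v$ for some $v\in J$. By its choice, $\beta_w$ is therefore a $t_J$-branch. Consequently the patches carried by one path come from at most $k(n-1)+1\le kn$ branches, all of them $t_J$-branches.

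List these patches in order along the path. Two successive patches either share a point of $W$ or are successive patches of a branch. Hence the patches lying in a given cell occur consecutively and form an overlapping chain. At most $kn$ of them are distinct, since a branch has at most one patch in any cell. Their union has diameter at most $kn\,\ell_{t_J}=\ell_{t_J+1}$.

Replacing each such group by its union gives a $(t_J+1)$-branch. Thus $H(\sigma)$ is a union of at most $\nu(\sigma)\le r_{t_J+1}$ such branches, and (9) is proved.

*Step 6. Filling the simplices.* For $J\in\langle A\rangle_k$ let
$$Q_J=\{(\sigma,I):I\in\langle J\rangle,\ \sigma\in K_I\},$$
ordered by inclusion in both components. These sets increase with $J$; let $Q$ be their union. By Lemma 3, applied to $(\sigma,I)\mapsto(\sigma,J)$, the set $Q_J$ is homotopy equivalent to $K_J$. By (8) it is $(k-2)$-connected. Extending face by face, we obtain a continuous map $\Delta_A^k\to Q$ sending each $\Delta_J$ into $Q_J$.

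By (9) and (7), the pair $(H(\sigma),\kappa_I)$ is a vertex of $\Gamma_2(I)$ for every $(\sigma,I)\in Q$. Since $H(\sigma)$ increases with $\sigma$, this assignment sends chains to simplices. It therefore defines a simplicial map $Q\to Y$ carrying $Q_J$ into $\Gamma_2(J)$. The composite $\Delta_A^k\to Y$ is the map required by the definition of a $G_k$-convex space. ∎

**Remark 3.** If $\varepsilon=0$, the restriction on supports in the definition of $S_A$ can be dropped. It served only to construct $\kappa\in\mathcal F_0$, and $\kappa=0$ will now do. Thus the error $\delta N$ occurs even when $X$ is G-convex and $g$ is exactly G-quasiconcave on $X$.

Nor does the linear growth depend on our not requiring $\Phi_A(u)=u$. Take $k=2$ and $\varepsilon=0$. For every cell $S_A$, join each $u\in A$ to the corresponding vertex of $S_A$ by a new arc, and give the interior points of this arc the values $g(u,\cdot)$. The values at the vertex are at least as large, so (iv) is preserved. In $Y$, each $v\in A$ is joined to $\Phi_A(v)$ within $\Gamma_2(\{v\})$ by way of the vertex $(H_v,\kappa_v)$. Then any two points of either space are the endpoints of a path along which (i), respectively (ii), holds.

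When $Y$ is a compact convex set of finite dimension and $\delta=0$, Theorem 5 gives a minimax inequality over the whole of $X$.

**Theorem 8.** *Let $X$ be $G_k$-convex and $n\ge2$. Let $Y$ be a nonempty compact convex subset of $\mathbb R^{n-1}$, with $\Gamma_2$ the convex hull. If $g$ satisfies* (i)–(iv) *of Theorem 5 with $\delta=0$, then*
$$\min_{y\in Y}\sup_{x\in X}g(x,y)\le\sup_{x\in X}\min_{y\in Y}g(x,y)+\varepsilon\lceil\log_kn\rceil.$$
*For all $n,k\ge2$ and $\varepsilon\ge0$, equality can occur with $X$ a compact polyhedron and $g$ continuous.*

**Proof:** Let $\lambda$ exceed the right-hand side. The sets $\{y:g(x,y)\le\lambda\}$ are compact and convex, and any $n$ of them meet by Theorem 5. By Helly's theorem they have a common point. This proves the inequality.

For the example take $X=S_{\{1,\dots,n\}}$ and
$$\Gamma_1(J)=\{x\in X:x_j\le\max_{u\in J}u_j\text{ for all }j\}.$$
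For each $u\in X$ choose an index $j(u)$ with $u_{j(u)}=1$. Send $\sum\lambda_uu\in\Delta_A^k$ to the vector $\sum\lambda_ue_{j(u)}$ divided by its largest coordinate, where $e_1,\dots,e_n$ is the standard basis. This shows that $X$ is $G_k$-convex. Let $Y$ be the standard simplex of $\mathbb R^n$, which has dimension $n-1$.

Put $L=\lceil\log_kn\rceil$, $\eta=\log_kn-L+1\in(0,1]$ and
$$\varphi(s)=\sum_{j=0}^{L-1}\min\{1,(s-j)^+/\eta\},\qquad s\in[0,\infty].$$
This function is continuous and nondecreasing, with $\varphi(0)=0$, $\varphi(\log_kn)=L$ and $\varphi(s+1)\le\varphi(s)+1$. Define
$$g(x,y)=\varepsilon\varphi\Big(-\log_k\sum_jx_jy_j\Big),\qquad f(x,y)=\varepsilon\varphi\Big(-\log_k\max_jx_jy_j\Big).$$

Both functions are continuous, and $g$ is quasiconvex on $Y$. If $x\in\Gamma_1(J)$, then $\max_jx_jy_j\le\max_{u\in J}\max_ju_jy_j$, so $f$ is $0$-quasiconcave on $X$. Since $x$ has at most $k$ nonzero coordinates, $g\le f\le g+\varepsilon$. Hence $g$ is $\varepsilon$-quasiconcave on $X$.

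If $x_j=1$, then $g(x,e_j)=0$. Every $y\in Y$ has a coordinate $y_j\le1/n$, and then $g(e_j,y)=\varepsilon L$. Thus equality holds. ∎

For $n>k$ and $\varepsilon>0$, the functions $f-\varepsilon\le g$ of this example show that Fan's two-function inequality fails in compact $G_k$-convex spaces, even when one of the spaces is a simplex.

We finish with a system of inequalities of the kind considered in [1, Theorem 10]. Here the linear structure of the multipliers makes the loss in $\delta$ logarithmic.

**Theorem 9.** *Let $Y$ be a $G_k$-convex space, $n\ge2$, and $g_1,\dots,g_n:Y\to\mathbb R$ lower semicontinuous functions. Suppose that every convex combination of the $g_i$ is $\delta$-quasiconvex and has nonpositive infimum. Then*
$$\inf_{y\in Y}\max_{1\le i\le n}g_i(y)\le\delta\lceil\log_kn\rceil.$$
*If $Y$ is compact, the infimum is attained.*

**Proof:** Let $\Delta$ be the standard simplex of $\mathbb R^n$, and consider $(y,p)\mapsto-\sum_ip_ig_i(y)$ on $Y\times\Delta$. This function is upper semicontinuous and $\delta$-quasiconcave in $y$, and affine in $p$. Theorem 8 gives
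$$\inf_{y}\max_ig_i(y)\le\sup_{p\in\Delta}\inf_y\sum_ip_ig_i(y)+\delta\lceil\log_kn\rceil\le\delta\lceil\log_kn\rceil.$$
The last assertion follows from the lower semicontinuity of $\max_ig_i$. ∎
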